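\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title{Periodic Double-Barrier Strategies for Spectrally Negative L\'evy Processes Beyond Poisson Arrival Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} We consider two-sided control of a spectrally negative L\'evy process with a convex running cost, under standard growth and moment conditions. Upward control is always available, while downward control is restricted to independent renewal times with finite mean spacing. We construct an optimal strategy whose upper barrier is constant and whose lower barrier depends on the time since the last arrival. If the paths have unbounded variation, some pair of constant barriers is optimal if and only if the arrivals are Poisson. This equivalence fails for every process of bounded variation. Finally, suppose that arrivals occur at the multiples of $h$, the process has a Gaussian part, and the cost is continuously differentiable. As $h\downarrow0$, the oscillation of the optimal lower barrier is asymptotically a sinusoid in the $L^1$ sense, with amplitude exponentially small in $h^{-1/2}$. Constant barriers determined by two scale function equations then incur a loss of exactly the order of the squared amplitude, and no constant barriers achieve a smaller order.

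\section{Introduction}

Consider an inventory that can be replenished at any moment but sold off only at certain times. Its uncontrolled level is a spectrally negative L\'evy process $X$. The controller minimizes the expected net present value (NPV) of a convex running cost and proportional control costs. When the selling opportunities form a Poisson process, Yamazaki and Zhang \cite{YZ} proved that two constant barriers are optimal and identified them through scale functions. The version with no restriction on selling had been solved by Baurdoux and Yamazaki \cite{BY}.

The Poisson assumption is given two justifications in \cite{YZ}: no explicit solutions were known for other arrival times, and the Poisson model is expected to approximate the model with equally spaced dates. This leaves two questions. Is the double-barrier form a consequence of convexity, or of the lack of memory of the arrivals? And what is the solution for equally spaced dates? Both questions come from the asymmetry of the model. Replenishment takes place between arrivals, at a level that the controller chooses freely, so it can react to an approaching sale.

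This difficulty is absent from the closest work that we know. Poisson opportunities are treated for general L\'evy processes in \cite{NY,MNP} and for diffusions in \cite{FLRS}. Noba \cite{Noba} proves the optimality of periodic barrier strategies at renewal times in the dividend problem with capital injections, where the lower barrier is fixed at zero by the solvency constraint. In the renewal bandit model of \cite{NPYZ}, no decision is taken between arrivals. When it is the claims of a risk process that arrive at renewal times, constant dividend barriers can fail to be optimal \cite{AH}, and Miao \cite{Miao} characterizes exponential claim sizes, within an increasing hazard class, by barrier optimality.

We let the selling opportunities be the arrival times of any independent renewal process with finite mean spacing. Under Assumptions \ref{asm:f} and \ref{asm:X}, we obtain the following results.
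\begin{enumerate}
\item There is an optimal strategy with a constant upper barrier and an age-dependent lower barrier (Theorem \ref{thm:ver}). We also define constant barriers $(\hat a,\hat b)$ by two scale function equations, which reduce to those of \cite{YZ} for Poisson arrivals. When the barriers are separated, the distance from $\hat a$ to the optimal lower barrier is bounded in terms of a mixing coefficient of the arrivals (Theorem \ref{thm:approx}).
\item If $X$ has unbounded variation, a pair of constant barriers can be optimal, even for a single initial state, \emph{only if the arrivals are Poisson}. If $X$ has bounded variation, there are always non-Poisson arrivals for which $(\hat a,\hat b)$ is exactly optimal (Theorem \ref{thm:rigid}).
\item Suppose that the arrivals occur at $h,2h,\dots$, that $X$ has Gaussian coefficient $\sigma>0$, and that the running cost is $C^1$. As $h\downarrow0$, the optimal lower barrier is a constant plus an explicit sinusoid, up to an $L^1$ error of smaller order. The excess cost of $(\hat a,\hat b)$ over the optimum for the same $h$ has exact order
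\[
h\exp\big(-2(\hat b-\hat a)\re\Phi_{q+2\pi\ii/h}\big),\qquad \re\Phi_{q+2\pi\ii/h}\sim\sigma^{-1}\sqrt{2\pi/h},
\]
where $q$ is the discount rate and $\Phi$ is the inverse Laplace exponent. The best constant barriers have an excess cost of the same order (Theorem \ref{thm:det}).
\end{enumerate}
In the setting of the third result, constant barriers are therefore never optimal, yet semi-explicit ones are accurate beyond every power of $h$. The reason is that a unit bought at the lower barrier cannot be sold until the process has climbed to the upper one. The calendar affects the purchase only through the Fourier transform of this passage time at the multiples of $2\pi/h$. The transform is very small, but it never vanishes.

Several of our tools are known. The first step uses the link between bounded variation control, stopping games and switching \cite{KW,GT}, and we use the Wiener--Hopf approach to stopping a random walk \cite{DLT}. Correcting a barrier by an overshoot is the idea behind corrected diffusion approximations \cite{Sieg,BGK}. See \cite{Lotov} for expansions in Gaussian two-boundary problems, \cite{AI} for exact identities under Poisson observation, and \cite{DW} for first-order corrections in optimal stopping. Identity \eqref{eq:mean} below is in the spirit of the integral equations of \cite{CF}.

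Section \ref{sec:problem} states the problem, and Section \ref{sec:barrier} introduces the strategies and the candidate barriers. Section \ref{sec:ver} constructs the optimal strategy and compares it with the candidate. Section \ref{sec:rigid} concerns the optimality of constant barriers, and Section \ref{sec:det} treats equally spaced dates. Three technical proofs are in the appendix. We write $x^\pm=\max(\pm x,0)$, and $c,K$ denote positive constants that may change from line to line.

\section{Problem formulation}\label{sec:problem}

Let $X=(X(t);t\ge0)$ be a L\'evy process with no positive jumps and non-monotone paths, with Laplace exponent
\[
\psi(\theta)=\gamma\theta+\frac{\sigma^2}{2}\theta^2+\int_{(-\infty,0)}\big(e^{\theta z}-1-\theta z1_{\{z>-1\}}\big)\mu(\mathrm dz).
\]
If $X$ has bounded variation, we denote its drift by $\delta>0$, so that $X(t)-X(0)\le\delta t$.

Let $0=T(0)<T(1)<\cdots$ be a renewal sequence independent of $X$. Its inter-arrival law $F$ is concentrated on $(0,\infty)$, has tail $\bar F(s)=F((s,\infty))$, and has mean $m<\infty$. We abbreviate $T=T(1)$. The \emph{age} $S(t)$ is the time since the last arrival and takes values in $\cS=\{s\ge0:\bar F(s)>0\}$. The pair $(S,X)$ is a strong Markov process in its usual augmented filtration. Under $\Prob_{s,x}$ it starts from $(s,x)$, so that $\Prob_{s,x}(T>t)=\bar F(s+t)/\bar F(s)$. We put $\Prob_x=\Prob_{0,x}$ and $\Prob=\Prob_0$.

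A strategy $\pi=(R,L)$ consists of two adapted, non-decreasing, c\`adl\`ag processes with $R(0-)=L(0-)=0$, where $L$ changes only at the times $T(i)$, $i\ge1$. The net control is $D=R-L$ and the controlled process is $Y=X+D$. Given $q>0$ and $C_U,C_D\in\R$ with $C\coloneqq C_U+C_D>0$, the NPV of costs is
\[
v^\pi(x)=\E_x\Big[\int_0^\infty e^{-qt}f(Y(t))\dd t+\int_{[0,\infty)}e^{-qt}\big(C_U\dd R(t)+C_D\dd L(t)\big)\Big].
\]
A strategy is \emph{admissible} if $\int e^{-qt}|f(Y(t))|\dd t$ and $\int e^{-qt}\dd(R+L)(t)$ have finite expectation. The value function $v$ is the infimum of $v^\pi$ over admissible strategies. We write $\beta=\E[e^{-qT}]<1$.

The following assumptions are in force throughout. Both are implied by those of \cite{YZ}.

\begin{assumption}\label{asm:f}
The function $f$ is convex and of polynomial growth, and its right derivative satisfies $f'(-\infty)<-qC_U$ and $f'(\infty)>qC_D$.
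\end{assumption}

\begin{assumption}\label{asm:X}
All moments of $X(1)$ are finite.
\end{assumption}

We set
\[
g=f'+qC_U,\qquad g_a=g1_{(a,\infty)},\qquad \bar a=\inf\{x:g(x)\ge0\}.
\]
Then $g$ is non-decreasing, $g<0$ on $(-\infty,\bar a)$, and $g(\infty)>qC$.

\section{Periodic-classical barrier strategies}\label{sec:barrier}

Let $a:\cS\to\R$ be bounded and Borel with $\limsup_{s'\downarrow s}a(s')\le a(s)$, and let $b>a(0)$. The strategy $\pi_{a,b}$ keeps $Y(t)\ge a(S(t))$ with minimal effort and removes any excess over $b$ at each arrival. Formally, $R$ and $L$ are the positive and negative variations of
\begin{equation}\label{eq:D}
D(t)=D_i\vee\sup_{T(i)\le t'\le t}\big(a(S(t'))-X(t')\big),\qquad T(i)\le t<T(i+1),
\end{equation}
where $D_0=0$ and $D_i=D(T(i)-)\wedge(b-X(T(i)))$ for $i\ge1$. We denote its cost by $v_{a,b}$. For $t\in[T(i),T(i+1)]$, both $|Y(t)|$ and the control used since $T(i)$ are at most $K(1+\sup_{T(i)\le t'\le t}|X(t')-X(T(i))|)$. Since $\E[e^{-qT(i)}]=\beta^i$, the strategy is admissible.

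When $a$ is constant, $\pi_{a,b}$ is the strategy of \cite{YZ}, and we speak of \emph{constant barriers}. In that case, with $\underline X$ the running infimum,
\begin{equation}\label{eq:compare}
a-X(t)\le D(t)\le(a-\underline X(t))^+.
\end{equation}

\subsection{Scale functions and fluctuation identities}

For $\lambda>0$, let $\Phi_\lambda$ be the positive root of $\psi=\lambda$. The scale function $W^{(\lambda)}$ vanishes on $(-\infty,0)$, is continuous on $[0,\infty)$, and has Laplace transform $1/(\psi-\lambda)$. We abbreviate
\[
\Phi=\Phi_q,\qquad W=W^{(q)},\qquad \overline W(x)=\int_0^xW(y)\dd y,\qquad W_\Phi(x)=e^{-\Phi x}W(x).
\]
Let $\tau_y^+$ and $\tau_y^-$ be the first passage times of $X$ strictly above and below $y$. Facts (F1)--(F4) are standard; see \cite{Bertoin,KKR,Kyp}.

\begin{itemize}
\item[(F1)] Under $\Prob$, $(\tau_y^+;y\ge0)$ is a possibly killed subordinator with Laplace exponent $\Phi_\lambda$. This exponent extends analytically to $\re\lambda>0$, with $\re\Phi_\lambda\ge\Phi_{\re\lambda}$ and $\psi(\Phi_\lambda)=\lambda$. Kendall's identity states that $\Prob(\tau_y^+\in\mathrm dt)\dd y=(y/t)\Prob(X(t)\in\mathrm dy)\dd t$ for $y,t>0$.
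\item[(F2)] $W_\Phi$ increases to $1/\psi'(\Phi)$ and, being a renewal function, is subadditive on $[0,\infty)$. Also, $W^{(\lambda)}$ is non-decreasing in $\lambda$. If $X$ has unbounded variation, then $W(0)=0$ and $W'(0+)=2/\sigma^2\in(0,\infty]$.
\item[(F3)] From $x$, the $q$-resolvent densities at $y$ of $X$, of $X$ killed at $\tau_0^-$, and of $X$ killed at $\tau_0^-\wedge\tau_z^+$ are, respectively,
\[
\frac{e^{\Phi(x-y)}}{\psi'(\Phi)}-W(x-y),\qquad e^{-\Phi y}W(x)-W(x-y),\qquad \frac{W(x)W(z-y)}{W(z)}-W(x-y).
\]
Moreover, $\E_x[e^{-q\tau_z^+};\tau_z^+<\tau_0^-]=W(x)/W(z)$.
\item[(F4)] If $\sigma>0$, then $W\in C^1[0,\infty)$ and $\E_x[e^{-q\tau_0^-};X(\tau_0^-)=0]=\frac{\sigma^2}{2}(W'-\Phi W)(x)$ for $x>0$. The integral of $W'-\Phi W$ over $(0,\infty)$ is $\Phi/q$.
\item[(F5)] If $X$ has unbounded variation, then $\Prob(\sup_{t\le t_0}|X(t)-\chi(t)|<\eps)>0$ for all $t_0,\eps>0$ and all continuous $\chi$ with $\chi(0)=0$.
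\end{itemize}
For $\chi=0$, (F5) is proved in \cite{Simon}. Changing the drift gives linear $\chi$, and independence of increments gives piecewise linear $\chi$, which suffices.

Let $\chi$ have polynomial growth and vanish near $-\infty$. By (F3), $W*\chi$ is a multiple of $e^{\Phi x}$ minus the resolvent of $\chi$. Hence
\begin{equation}\label{eq:mart}
e^{-qt}(W*\chi)(X(t))-\int_0^te^{-qt'}\chi(X(t'))\dd t'\quad\text{is a martingale.}
\end{equation}
Optional stopping applies at stopping times bounded by some $\tau_y^+$. By conditioning on $T$, it also applies at those bounded by $T$. We define
\[
u_a=-W*g_a,\qquad \Lambda(a,b)=C-u_a(b),\qquad G(a)=\int_a^\infty e^{-\Phi y}g(y)\dd y.
\]
The function $G$ is strictly increasing on $(-\infty,\bar a]$ and has a unique zero $\underline a<\bar a$.

\subsection{Candidate barriers}

Under $\Prob$, let $H(\mathrm dy)=\E[e^{-qT};X(T)\in\mathrm dy]$. Define $H_+$ and $H_-$ in the same way, with $T$ replaced by the first $T(i)$, $i\ge1$, at which $X>0$, respectively $X\le0$. These measures have mass at most $\beta$. They act on functions by $H\chi(x)=\int\chi(x+y)H(\mathrm dy)$, and the Wiener--Hopf factorization reads
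\begin{equation}\label{eq:WH}
1-H=(1-H_-)(1-H_+);
\end{equation}
see \cite[Section XVIII.3]{Feller} and \cite[Lemma 3.1]{NPYZ}. Under the change of measure with density process $e^{\Phi X(t)-qt}$, the walk $X(T(i))$ has finite positive mean. Therefore $e^{\Phi y}H_+(\mathrm dy)$ is a probability measure with finite mean.

Let $\Delta$ be a positive random variable with density $j/J$, where
\[
j(y)=\int_{(y,\infty)}e^{\Phi(z-y)}H_+(\mathrm dz),\qquad J=\int_0^\infty j(y)\dd y.
\]
Then $\E[e^{\Phi\Delta}]<\infty$. The Laplace transform of $j$ is $(1-\int e^{-\lambda z}H_+(\mathrm dz))/(\Phi+\lambda)$, so the Spitzer--Baxter identity gives
\begin{equation}\label{eq:Delta}
\E[e^{-\lambda\Delta}]=\frac{\Phi}{\Phi+\lambda}\exp\Big(\sum_{n\ge1}\frac1n\E\big[e^{-qT(n)}\big(1-e^{-\lambda X(T(n))^+}\big)\big]\Big),\qquad\lambda\ge0.
\end{equation}
If $\chi$ is continuous and $|\chi(x)|\le K(1+e^{\Phi x})$, then
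\[
Je^{-\Phi b}\,\E[\chi(b+\Delta)]=\int e^{\Phi z}\int_b^{b+z}e^{-\Phi y}\chi(y)\dd y\,H_+(\mathrm dz).
\]
Differentiating in $b$, we obtain
\begin{equation}\label{eq:deriv}
J(\partial_b-\Phi)\E[\chi(b+\Delta)]=-(1-H_+)\chi(b).
\end{equation}

The candidate barriers are defined through
\begin{equation}\label{eq:Gamma}
\Gamma(a,b)\coloneqq\E[\Lambda(a,b+\Delta)]=C+\int_a^\infty g(y)\,\E[W(b-y+\Delta)]\dd y.
\end{equation}
We look for $(\hat a,\hat b)$ such that
\[
\mathfrak C:\qquad\Gamma(\hat a,\hat b)=\min_{b\in\R}\Gamma(\hat a,b)=0.
\]
In particular, $\Gamma=\partial_b\Gamma=0$ at $(\hat a,\hat b)$.

\begin{remark}\label{rem:Poisson}
For Poisson arrivals of rate $r$, the measure $H_+$ is a multiple of the exponential law with rate $\Phi_{q+r}$, and $\Delta$ has this law. Then \eqref{eq:Gamma} is $\Phi_{q+r}/r$ times the function called $\Gamma$ in \cite{YZ}.
\end{remark}

\subsection{Existence of candidate barriers}

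\begin{proposition}\label{prop:exist}
There is a unique $\hat a\in(\underline a,\bar a)$ for which $\mathfrak C$ holds with some $\hat b$. Let $a\le\bar a$. If $\Gamma(a,b)\le0$ for some $b$, then $a\le\hat a$. If $\Gamma(a,\cdot)\ge0$, then $a\ge\hat a$. The same statements hold for $\Lambda$ in place of $\Gamma$, with a point that we call $a_0$ in place of $\hat a$.
\end{proposition}

\begin{proof}
As $b\to\infty$, we have $e^{-\Phi b}\Lambda(a,b)\to G(a)/\psi'(\Phi)$. For $a\in(\underline a,\bar a]$, it follows that $\Gamma(a,b)\to\infty$ as $b\to\infty$. Also $\Gamma(a,b)\to C$ as $b\to-\infty$. Both limits are locally uniform in $a$, because $\Gamma$ is non-decreasing in $a\le\bar a$. Hence $\inf_b\Gamma(a,b)$ is continuous on $(\underline a,\bar a]$ and is attained whenever it is less than $C$. It equals $C$ at $\bar a$.

By (F3), $u_{\underline a}$ is the resolvent of $g_{\underline a}$, so $u_{\underline a}(\infty)=g(\infty)/q>C$. Thus $\Gamma(\underline a,b)<0$ for large $b$, and the infimum is negative for $a$ near $\underline a$. This proves existence.

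If $a\le\bar a$ and $\Gamma(a,b)\le0$, then $\Prob(b+\Delta>a)>0$. By \eqref{eq:Gamma}, $\Gamma(a',b)<0$ for every $a'<a$. The remaining claims follow. The argument also applies with $\Delta$ replaced by $0$.
\end{proof}

We fix any $\hat b$ satisfying $\mathfrak C$. The points $\underline a<a_0<\bar a$ do not depend on the arrivals.

\section{Verification}\label{sec:ver}

\subsection{An optimal strategy}

We work with the marginal cost of holding one more unit. For continuous non-decreasing $\phi:\R\to[0,C]$, put
\begin{equation}\label{eq:K}
\mathcal K\phi(s,x)=\sup_\tau\E_{s,x}\Big[\int_0^{\tau\wedge T}e^{-qt}g(X(t))\dd t+e^{-qT}\phi(X(T))1_{\{\tau\ge T\}}\Big],
\end{equation}
where $\tau$ ranges over stopping times. This function is non-negative and non-decreasing in $x$. Its increment from $x$ to $x+\eps$ is at most that of the resolvent of $g$ plus the modulus of continuity of $\phi$ at $\eps$. So it is continuous in $x$, uniformly in $s$.

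The map $\phi\mapsto\mathcal K\phi(0,\cdot)\wedge C$ is a contraction with constant $\beta$ in the supremum norm. From now on $\phi$ is its fixed point, and
\[
u=\mathcal K\phi,\qquad p_\pm=(u(0,\cdot)-C)^\pm .
\]
Thus $\phi=u(0,\cdot)-p_+=C-p_-$, with $p_+$ non-decreasing and $p_-$ non-increasing.

\begin{lemma}\label{lem:u}
We have $u_{a_0}\le u(s,\cdot)\le u_{\underline a}$, and $u$ is right-continuous in $s$. The barriers
\[
a^*(s)=\max\{x:u(s,x)=0\},\qquad b^*=\min\{x:u(0,x)=C\}
\]
are well defined. They satisfy $\underline a\le a^*(s)\le a_0$ and
\[
b^*\ge\underline b\coloneqq\inf\Big\{x:\E_x\int_0^Te^{-qt}\big(g^+(X(t))-qC\big)\dd t\ge0\Big\}.
\]
\end{lemma}

\begin{proof}
Since $W_\Phi(x-y)g(y)\le W_\Phi(x-\bar a)g(y)$ and $G(\underline a)=0$, we have $u_{\underline a}\ge0$. Also $g\le g_{\underline a}$. By \eqref{eq:mart}, the operator $\mathcal K$ preserves the upper bound $u_{\underline a}$. Taking $\tau=\tau_{a_0}^-$ shows that it also preserves the lower bound $u_{a_0}$, and $u_{a_0}\le C$ by the definition of $a_0$. Iterating from the constants $0$ and $C$ gives both bounds on $u$. They imply the bounds on $a^*$, because $u_{a_0}>0$ on $(a_0,\bar a]$.

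As $t\downarrow0$, both $\Prob_{s,x}(T\le t)$ and $\E_x\int_0^t|g(X(t'))|\dd t'$ tend to zero. Dynamic programming at time $t$ therefore gives $u(s,x)-\E_x[u(s+t,X(t))]\to0$. Equicontinuity in $x$ and the polynomial growth of $u_{\underline a}$ then give $u(s+t,x)\to u(s,x)$.

If $u(0,\cdot)<C$ everywhere, then $u(0,\cdot)=\phi$. The choice $\tau=T$ would give $\phi(\infty)\ge(1-\beta)g(\infty)/q+\beta\phi(\infty)$, contradicting $g(\infty)>qC$. So $b^*$ exists. Finally, $C=u(0,b^*)\le\E_{b^*}\int_0^Te^{-qt}g^+(X(t))\dd t+\beta C$, which gives $b^*\ge\underline b$.
\end{proof}

\begin{remark}\label{rem:sep}
Multiply a fixed arrival sequence by $h$. For $x<\bar a$, the expectation defining $\underline b$ is then $-qCmh+o(h)$ as $h\downarrow0$, by dominated convergence. Hence $\liminf_{h\downarrow0}(\underline b-a_0)\ge\bar a-a_0>0$.
\end{remark}

We write $a_-=\inf_\cS a^*$, $a_+=\sup_\cS a^*$ and $\rho^*=a_+-a_-$. The next lemma is proved in Appendix \ref{app:ell}.

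\begin{lemma}\label{lem:ell}
There is a Borel function $\ell$ with $g^-(x)1_{\{x\le a_-\}}\le\ell(s,x)\le g^-(x)1_{\{x\le a^*(s)\}}$ such that
\[
e^{-qt}u(S(t),X(t))+\int_0^te^{-qt'}(g+\ell)(S(t'),X(t'))\dd t'-\sum_{i\ge1:\,T(i)\le t}e^{-qT(i)}p_+(X(T(i)))
\]
is a uniformly integrable martingale under every $\Prob_{s,x}$. In particular, $g_{a_-}\le g+\ell\le g_{a_+}$.
\end{lemma}

Cancelling simultaneous jumps of $R$ and $L$ lowers the cost, so we only consider strategies without such jumps. As in \cite{GT}, we cut a strategy into layers $I^y(t)=1_{\{D(t)\ge y\}}$, $y\in\R$, with $I^y(0-)=1_{\{y\le0\}}$. Each $I^y$ is c\`adl\`ag and non-decreasing between arrivals. Let $\mathcal U^y$ be the set of times at which it jumps up, and put $Y_i=Y(T(i))\wedge Y(T(i)-)$.

\begin{theorem}\label{thm:ver}
The strategy $\pi_{a^*,b}$ is optimal for every $x$ whenever $u(0,b)=C$, and in particular for $b=b^*$. Every admissible $\pi$ without simultaneous jumps satisfies $v^\pi(x)-v(x)=\cE_1+\cE_2+\cE_3$, where
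\begin{align*}
\cE_1&=\int_\R\E_x\Big[\sum_{t\in\mathcal U^y}e^{-qt}u(S(t),X(t)+y)\Big]\dd y,\\
\cE_2&=\E_x\int_0^\infty e^{-qt}\int_{Y(t)}^\infty\ell(S(t),z)\dd z\dd t,\\
\cE_3&=\E_x\sum_{i\ge1}e^{-qT(i)}\Big(\int_{-\infty}^{Y_i}p_+(z)\dd z+\int_{Y_i}^{Y(T(i)-)}p_-(z)\dd z\Big).
\end{align*}
\end{theorem}

\begin{proof}
The control cost equals $qC_U\int e^{-qt}D(t)\dd t+C\int e^{-qt}\dd L(t)$. Consequently
\[
v^\pi(x)=\E_x\int_0^\infty e^{-qt}f(X(t))\dd t+\int_\R c^\pi(y)\dd y,
\]
where
\[
c^\pi(y)=\E_x\Big[\int_0^\infty e^{-qt}\big(I^y(t)-I^y(0-)\big)g(X(t)+y)\dd t+C\sum_{i\ge1}e^{-qT(i)}I^y(T(i)-)\big(1-I^y(T(i))\big)\Big].
\]
Fubini's theorem applies because $\pi$ is admissible and $g$ changes sign only once.

Fix $y$, and evaluate $u,g,\ell,p_\pm$ along $(S,X+y)$. Apply Lemma \ref{lem:ell} at each jump time of $I^y$ and sum with the signs of the jumps. There are at most two jumps in each inter-arrival interval, so the sums converge absolutely, and
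\begin{multline*}
\E_x\int_{[0,\infty)}e^{-qt}u\dd I^y(t)\\
=\E_x\Big[\int_0^\infty e^{-qt}\big(I^y(t)-I^y(0-)\big)(g+\ell)\dd t-\sum_{i\ge1}e^{-qT(i)}\big(I^y(T(i)-)-I^y(0-)\big)p_+\Big].
\end{multline*}
At an arrival we have $C-u+p_+=p_-$. It follows that $c^\pi(y)$ is the sum of a finite term that does not depend on $\pi$ and
\begin{multline}\label{eq:layer}
\E_x\Big[\sum_{t\in\mathcal U^y}e^{-qt}u+\int_0^\infty e^{-qt}(1-I^y(t))\,\ell\dd t\\
+\sum_{i\ge1}e^{-qT(i)}I^y(T(i)-)\big\{I^y(T(i))p_++(1-I^y(T(i)))p_-\big\}\Big].
\end{multline}
This expression is non-negative. Since $X$ a.s.\ does not jump at an arrival, its integral over $y$ is $\cE_1+\cE_2+\cE_3$.

It remains to show that \eqref{eq:layer} vanishes for a.e.\ $y$ under $\pi_{a^*,b}$. This strategy is well defined because $u$ is right-continuous in $s$. We have $\cE_2=0$ because $Y\ge a^*(S)$. We have $\cE_3=0$ because $p_+=0$ on $(-\infty,b]$ and $p_-=0$ on $[b,\infty)$. Suppose that $t\in\mathcal U^y$ and $u(S(t),X(t)+y)>0$. By right-continuity, $a^*(S)-X<y$ on some interval $[t,t+\eps)$ with no further arrival. By \eqref{eq:D}, $D=y$ on this interval. On each path this can happen for only countably many $y$. Hence $\cE_1=0$.
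\end{proof}

Consider constant barriers $a<b$. At every $t\in\mathcal U^y$ we have $X(t)+y\le Y(t)=a$. By \eqref{eq:compare}, for a.e.\ $y>0$ the first point of $\mathcal U^y$ is the passage time of $X+y$ below $a$. Therefore
\begin{equation}\label{eq:E1}
\int_{a\vee x}^\infty\E_z\big[e^{-q\tau_a^-}u(S(\tau_a^-),X(\tau_a^-))\big]\dd z\le\cE_1\le\sup_su(s,a)\;\E_x\int_{[0,\infty)}e^{-qt}\dd R(t).
\end{equation}

\subsection{Comparison with the candidate barriers}

Let $U=\sum_{n\ge0}H_-^n$ and
\[
\Psi=J^{-1}\big(Up_+-(1-H_+)p_-\big).
\]
The term $Up_+$ vanishes where $u(0,\cdot)\le C$ and is positive elsewhere. The term $(1-H_+)p_-$ vanishes where $u(0,\cdot)\ge C$ and is at least $(1-\beta)p_->0$ elsewhere. Hence
\begin{equation}\label{eq:sign}
\operatorname{sign}\Psi=\operatorname{sign}(u(0,\cdot)-C),\qquad Up_+=J\Psi1_{[b^*,\infty)}.
\end{equation}

\begin{lemma}\label{lem:sandwich}
We have $(\partial_b-\Phi)\Gamma(a_-,\cdot)\le\Psi\le(\partial_b-\Phi)\Gamma(a_+,\cdot)$. Moreover, $\Gamma(a_-,b^*)\le0$ and $a_-\le\hat a\le a_+$.
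\end{lemma}

\begin{proof}
Put $d_a(x)=\E_x\int_0^Te^{-qt}(g_a-g-\ell)(S(t),X(t))\dd t$, so that $d_{a_-}\le0\le d_{a_+}$. Stopping \eqref{eq:mart} and the martingale of Lemma \ref{lem:ell} at $T$ gives
\[
(1-H)(u_a-\phi)=p_++d_a.
\]
All these functions are $O(1+e^{\Phi x})$. In the corresponding weighted supremum norm, $H$ and $H_+$ are bounded and $H_-$ has norm at most $\beta$. We may therefore apply $U$ and use \eqref{eq:WH}. Since $u_a-\phi=p_--\Lambda(a,\cdot)$, identity \eqref{eq:deriv} gives
\[
J(\partial_b-\Phi)\Gamma(a,\cdot)=J\Psi+Ud_a.
\]
This proves the first claim.

By \eqref{eq:deriv} again, the function
\[
b\mapsto e^{-\Phi b}\big(\Gamma(a,b)-\E[p_-(b+\Delta)]\big)=e^{-\Phi b}\,\E[(\phi-u_a)(b+\Delta)]
\]
has derivative $J^{-1}e^{-\Phi b}U(p_++d_a)(b)$. It tends to $0$ at $-\infty$, because $\phi-u_a$ vanishes near $-\infty$ and $\E[e^{\Phi\Delta}]<\infty$. For $a=a_+$ the function is non-decreasing, so $\Gamma(a_+,\cdot)\ge0$. For $a=a_-$ it is non-increasing on $(-\infty,b^*]$, so $\Gamma(a_-,b^*)\le\E[p_-(b^*+\Delta)]=0$. Proposition \ref{prop:exist} completes the proof.
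\end{proof}

To bound $\rho^*$, we measure how much the arrivals remember their initial age after $X$ has climbed a given distance. For $y>0$, let
\[
Q_s(\mathrm dy)=m\,\E_{s,0}\sum_{i\ge1}e^{\Phi y-qT(i)}\frac{y}{T(i)}1_{\{X(T(i))\in\mathrm dy\}}.
\]
If the mean measure of the arrivals is $\mathrm dt/m$, then $Q_s$ is Lebesgue measure, by Kendall's identity. Let $\eta(d)\in[0,\infty]$ be the infimum of the numbers $\eta\ge0$ such that
\[
(1-\eta)\dd y\le Q_s(\mathrm dy)\le(1+\eta)\dd y\quad\text{on }(d,\infty),\text{ for all }s\in\cS.
\]
For example, suppose that from every age the arrivals have a mean density within $Ke^{-\lambda t}/m$ of $1/m$. Then (F1) gives $\eta(d)\le Ke^{-d(\Phi_{q+\lambda}-\Phi)}$.

For $x<b^*$, define
\[
N(s,x)=\frac1m\int_0^\infty e^{-\Phi y}p_+(x+y)Q_s(\mathrm dy),\qquad \bar G=\frac1m\int_\R e^{-\Phi y}p_+(y)\dd y.
\]
Replacing $Q_s$ by Lebesgue measure would turn $N(s,x)$ into $e^{\Phi x}\bar G$. Now start $X$ below $a_-$, where $u=0$, and give $S(0)$ its stationary law $\bar F(s)\dd s/m$. Lemma \ref{lem:ell} and (F3) yield
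\begin{equation}\label{eq:mean}
\bar G=\int_\cS\frac{\bar F(s)}m\int_\R e^{-\Phi y}(g+\ell)(s,y)\dd y\dd s\ \in\ [G(a_-),G(a_+)].
\end{equation}

The next lemma is proved in Appendix \ref{app:factor}.

\begin{lemma}\label{lem:factor}
For each $\rho>0$ there is a probability measure $\vartheta_\rho$ on $[0,\infty)$, with $\vartheta_\rho([t,\infty))\le2\rho\Phi_{q+1/t}$ for all $t>0$, such that for $x<b^*$,
\[
\E_{s,x}\sum_{i\ge1:\,T(i)\le\tau^-_{x-\rho}}e^{-qT(i)}p_+(X(T(i)))=W_\Phi(\rho)N_\rho(s,x),
\]
where $N_\rho(s,x)=\int\E_{s,0}[N(S(t),x)]\vartheta_\rho(\mathrm dt)$.
\end{lemma}

\begin{lemma}\label{lem:osc}
Suppose that $a_+<b^*$, and let $\omega$ be the supremum of $|N(s,x)-e^{\Phi x}\bar G|$ over $s\in\cS$ and $x\in[a_-,a_+]$. Then
\begin{equation}\label{eq:lower}
u(s,x)\ge W_\Phi(\rho)\big(e^{\Phi x}G(x-\rho)-N_\rho(s,x)\big),\qquad x\le a_+,\ \rho>0,
\end{equation}
and, if $\omega<\infty$,
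\begin{equation}\label{eq:osc}
\sup_su(s,a_+)\le2\omega W_\Phi(\rho^*),\qquad \rho^*\le\frac{4\omega}{|g(a_0)|}.
\end{equation}
\end{lemma}

\begin{proof}
By (F3),
\[
\E_x\int_0^{\tau^-_{x-\rho}}e^{-qt}g(X(t))\dd t=W_\Phi(\rho)e^{\Phi x}G(x-\rho)+u_{x-\rho}(x),
\]
and the last term is non-negative for $x\le\bar a$. Stop the martingale of Lemma \ref{lem:ell} at $\tau^-_{x-\rho}$, and use $u,\ell\ge0$ and Lemma \ref{lem:factor}. This proves \eqref{eq:lower}.

Take $x=a^*(s)$ in \eqref{eq:lower} and divide by $W_\Phi(\rho)$. Letting $\rho\downarrow0$ and then letting $a^*(s)$ approach $a_+$, we get $e^{\Phi a_+}(G(a_+)-\bar G)\le\omega$.

If $\rho^*=0$, then \eqref{eq:osc} is trivial. Otherwise, start at $a_+$ and stop at $\tau^-_{a_-}$, when $u$ vanishes. Since $g+\ell\le g_{a_+}$,
\[
u(s,a_+)\le W_\Phi(\rho^*)\big(e^{\Phi a_+}G(a_+)-N_{\rho^*}(s,a_+)\big)\le2\omega W_\Phi(\rho^*).
\]

For a bound in the other direction, suppose that $\sup_su(s,a_+)\le u_a(a_+)$ for some $a\in(a_-,a_+)$. Let $\tau$ be the minimum of $\tau^+_{a_+}$ and the first zero of $u(S,X)$. Before $\tau$ we have $\ell=0$. Also $g\le g_a$, and $u_a\ge0$ on $(-\infty,a_+]$. Lemma \ref{lem:ell} and \eqref{eq:mart} then give, for every $s$,
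\[
u(s,a)\le\E_{s,a}\Big[\int_0^\tau e^{-qt}g_a(X(t))\dd t+e^{-q\tau}u_a(X(\tau))\Big]=u_a(a)=0.
\]
This contradicts $a>a_-$. Letting $a\downarrow a_-$, we conclude that
\[
\sup_su(s,a_+)\ge u_{a_-}(a_+)\ge|g(a_0)|\int_0^{\rho^*}W_\Phi(y)\dd y\ge\tfrac12|g(a_0)|\rho^*W_\Phi(\rho^*),
\]
where the last step uses subadditivity. The two bounds together prove \eqref{eq:osc}.
\end{proof}

\begin{theorem}\label{thm:approx}
\begin{itemize}
\item[(i)] If $a^*$ is constant, then $a^*=\hat a$ and $\pi_{\hat a,\hat b}$ is optimal for every $x$.
\item[(ii)] If $0<d\le b^*-a_+$, for instance if $d=\underline b-a_0>0$, then
\[
\sup_s|a^*(s)-\hat a|\le\rho^*\le\frac{4e^{\Phi a_0}G(a_0)}{|g(a_0)|}\,\eta(d).
\]
The factor in front of $\eta(d)$ does not depend on the arrivals.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Lemma \ref{lem:sandwich} gives $a^*=\hat a$ and $\Psi(\hat b)=(\partial_b-\Phi)\Gamma(\hat a,\hat b)=0$. By \eqref{eq:sign}, $u(0,\hat b)=C$, so Theorem \ref{thm:ver} applies.

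(ii) For $x\le a_+$, the function $p_+(x+\cdot)$ vanishes on $(-\infty,d]$. By \eqref{eq:mean}, $\omega\le\eta(d)e^{\Phi a_+}\bar G\le\eta(d)e^{\Phi a_0}G(a_0)$. Now use Lemmas \ref{lem:sandwich} and \ref{lem:osc}.
\end{proof}

For Poisson arrivals, \eqref{eq:K} does not depend on $s$. Part (i) and Remark \ref{rem:Poisson} then recover the optimal strategy of \cite{YZ}.

\section{Optimality of constant barriers}\label{sec:rigid}

We use two classical results on convolution equations. In both, $\nu$ is a finite measure on $[0,\infty)$.
\begin{itemize}
\item[(N)] Suppose that $0\in\operatorname{supp}\nu$ and that the Laplace transform of $\nu$ has no zero in $\re\lambda\ge0$. If $\chi$ is bounded and $\int\chi(s+t)\nu(\mathrm dt)=0$ for a.e.\ $s\ge0$, then $\chi=0$ a.e.\ on $[0,\infty)$.
\item[(LR)] Suppose that $\nu(\{0\})<1$ and that $\nu$ is not concentrated on a lattice. If $\chi\ge0$ is locally integrable and $\chi(s)=\int\chi(s+t)\nu(\mathrm dt)$ for a.e.\ $s\ge0$, then $\chi$ is a.e.\ a multiple of an exponential function.
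\end{itemize}
Statement (N) is the dual form of Nyman's theorem on right translates in $L^1(0,\infty)$, applied to the convolution of $\nu$ with $e^{-t}$; see \cite{Nyman} and \cite[Section 4.7]{Dales}. Statement (LR) is the Lau--Rao theorem \cite{LR}.

\begin{lemma}\label{lem:cauchy}
Let $X$ have unbounded variation, and suppose that $v_{a,b}(x)=v(x)$ for some constants $a<b$ and some $x$. Then $a<b^*$, $\phi=u_a$ on $(-\infty,b^*]$, and $\kappa(y)\coloneqq(\phi-u_a)(b^*+y)$ satisfies
\begin{equation}\label{eq:kappa}
\E_{s,0}\big[e^{-qT}\kappa(X(T)-z)\big]=0,\qquad s\in\cS,\ z\ge0.
\end{equation}
\end{lemma}

\begin{proof}
By Theorem \ref{thm:ver}, $\cE_1=\cE_2=0$. Suppose that $u(s,a)>0$ for some $s$. Then $u>0$ on $[s,s+\eps]\times[a-\eps,\infty)$ for some $\eps>0$ with $s+\eps\in\cS$. By (F5) and independence, the event
\[
\{s<\tau_a^-<s+\eps<T,\ X(\tau_a^-)>a-\eps\}
\]
has positive $\Prob_z$-probability for every $z>a$. This contradicts \eqref{eq:E1}. Hence $a\le a_-<b^*$.

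By (F5) we also have $\Prob_x(Y(t)<a+\eps,\ T>t)>0$ for all $\eps>0$ and all positive $t\in\cS$. So $\cE_2=0$ forces $\ell=0$ a.e.\ on $\cS\times(a,\infty)$. It follows that $g+\ell=g_a$ a.e.\ on $\cS\times\R$.

Put $w(s)=u(s,b^*)-u_a(b^*)$, which is bounded and right-continuous. We stop \eqref{eq:mart} and the martingale of Lemma \ref{lem:ell} at $T$ and at $\tau^+_{b^*}$, and obtain
\begin{align}
u(s,z)-u_a(z)&=\E_{s,z}\big[e^{-qT}(\phi-u_a)(X(T))\big],&&z\in\R,\label{eq:atT}\\
u(s,z)-u_a(z)&=\E_{s,z}\big[e^{-q\tau^+_{b^*}}w(S(\tau^+_{b^*}))\big],&&z<b^*.\label{eq:attau}
\end{align}
For each $s$, these hold first for a.e.\ $z$, by Fubini's theorem. They then hold for all $z$, since both sides are left-continuous in $z$.

The left side of \eqref{eq:attau} vanishes at $z=a$ for all $s$. Fix $s$ and put $\chi(t)=\E_{s,0}[w(S(t))]$. The Markov property of $S$ gives
\[
\int\chi(t+t')e^{-qt'}\Prob(\tau^+_{b^*-a}\in\mathrm dt')=0,\qquad t\ge0.
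\]
The measure here has Laplace transform $e^{-(b^*-a)\Phi_{q+\lambda}}\ne0$, and its support contains $0$ by (F5). By (N) and right-continuity, $w(s)=\chi(0)=0$. Now \eqref{eq:attau} gives $u(s,\cdot)=u_a$ on $(-\infty,b^*]$ for every $s$, and \eqref{eq:atT} gives \eqref{eq:kappa}.
\end{proof}

The kernel $\kappa$ has no fixed sign. Convexity of $f$ lets us rewrite \eqref{eq:kappa} as an equation with a positive kernel.

\begin{lemma}\label{lem:positive}
Under the hypotheses of Lemma \ref{lem:cauchy}, put $M_s(z)=\E_{s,0}\int_0^Te^{-qt}1_{\{X(t)>z\}}\dd t$ for $z\ge0$. There is a measure $\nu$ on $[0,\infty)$, with $\nu(\{0\})<1$, $\nu((0,\infty))>0$ and $\int e^{-\Phi y}\nu(\mathrm dy)<\infty$, such that
\[
M_s(0)=\int M_s(y)\nu(\mathrm dy),\qquad s\in\cS.
\]
\end{lemma}

\begin{proof}
Define $B(y)=0$ for $y\le0$ and
\[
B(y)=g(b^*+y)-qC-\int p_-(b^*+y+z)\mu(\mathrm dz),\qquad y>0.
\]
On $(0,\infty)$, this function is non-decreasing and right-continuous, with $B(\infty)>0$. Since $W$ is continuous on $\R$, the function $u_a=-g(a)\overline W(\cdot-a)-\int_{(a,\infty)}\overline W(\cdot-y)\dd g(y)$ is $C^1$. Hence $p_-(b^*-y)\le K(y\wedge1)$ for $y>0$, and $B$ is integrable near $0$.

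Let $0<y<y_0$. Start $X$ at $b^*+y$ and stop \eqref{eq:mart} at $\tau=\tau^-_{b^*}\wedge\tau^+_{b^*+y_0}$. On $(-\infty,b^*]$ we have $C-u_a=p_-$, and $p_-(b^*)=0$. The compensation formula for the jump below $b^*$ therefore gives
\[
\kappa(y)=-\E_{b^*+y}\int_0^\tau e^{-qt}B(X(t)-b^*)\dd t+\kappa(y_0)\frac{W(y)}{W(y_0)}.
\]
By (F3), $\kappa=W*B-\kappa_0W$ on $(0,y_0)$ for some constant $\kappa_0$. This constant cannot depend on $y_0$, so the identity holds on $\R$. As $y\downarrow0$, we have $W*B(y)=o(W(y))$, $y=O(W(y))$ and $\kappa(y)=-u_a'(b^*)y+o(y)$. Here $u_a'(b^*)\ge0$, because $\phi$ is non-decreasing. Therefore $\kappa_0\ge0$.

By \eqref{eq:mart}, $M_s(z)=\E_{s,0}[e^{-qT}\overline W(X(T)-z)]$. So $M_s$ is positive and $C^1$, with
\[
-M_s'(z)=\E_{s,0}[e^{-qT}W(X(T)-z)]\le Ke^{-\Phi z}.
\]
Equation \eqref{eq:kappa} becomes $\kappa_0M_s'(z)-\int_0^\infty B(y)M_s'(z+y)\dd y=0$. Integrating by parts,
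\begin{multline}\label{eq:gen}
\kappa_0M_s'(z)+\int_{(0,1]}\big(M_s(z+y)-M_s(z)\big)\dd B(y)\\
+B(1)M_s(z)+\int_{(1,\infty)}M_s(z+y)\dd B(y)=0.
\end{multline}
Since $\kappa_0\ge0$ and $\int_{(0,1]}y\dd B(y)<\infty$, the first two terms are the generator of a subordinator applied to $M_s$. Fix $\lambda>|B(1)|$ and let $\nu_0$ be the $\lambda$-resolvent measure of this subordinator. Dynkin's formula gives the required equation, with
\[
\nu=\nu_0*\big((\lambda+B(1))\delta_0+1_{(1,\infty)}\dd B\big),
\]
where $\delta_0$ is the unit mass at $0$. The integrability of $e^{-\Phi y}$ follows from the polynomial growth of $B$.

If $\nu((0,\infty))=0$, then $\kappa_0=0$ and $B$ is a positive constant on $(0,\infty)$. This contradicts \eqref{eq:gen}. Hence $\nu((0,\infty))>0$, and then $M_s>0$ forces $\nu(\{0\})<1$.
\end{proof}

\begin{theorem}\label{thm:rigid}
\begin{itemize}
\item[(i)] Let $X$ have unbounded variation. There exist constants $a<b$ and a point $x$ with $v_{a,b}(x)=v(x)$ if and only if $F$ is exponential.
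\item[(ii)] Let $X$ have bounded variation. Suppose that, from every initial age, the mean measure of the arrivals is $\mathrm dt/m$ on $(t_0,\infty)$, where $0<\delta t_0\le\underline b-a_0$. Then $\pi_{\hat a,\hat b}$ is optimal for every $x$. For every such $X$ and every choice of costs satisfying our assumptions, some non-exponential laws $F$ meet this condition.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Sufficiency was noted after Theorem \ref{thm:approx}. For necessity, put
\[
V(s)=\int_0^\infty\bar F(s+t)e^{-qt}\Prob(X(t)>0)\dd t,\qquad s\ge0.
\]
For $s\in\cS$, the strong Markov property gives $\bar F(s)M_s(y)=\E[e^{-q\tau_y^+}V(s+\tau_y^+)]$. Outside $\cS$ we have $V=0$. By Lemma \ref{lem:positive}, for all $s\ge0$,
\[
V(s)=\int V(s+t)\tilde\nu(\mathrm dt),\qquad \tilde\nu(\mathrm dt)=e^{-qt}\int\Prob(\tau_y^+\in\mathrm dt)\,\nu(\mathrm dy).
\]
The measure $\tilde\nu$ is finite and $\tilde\nu(\{0\})=\nu(\{0\})<1$. It has full support by (F5). Since $V$ is continuous with $V(0)>0=V(\infty)$, (LR) gives $V(s)=V(0)e^{-rs}$ for some $r>0$. Hence, for a suitable constant $c$,
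\[
\int_0^\infty\big(\bar F(s+t)-ce^{-r(s+t)}\big)e^{-qt}\Prob(X(t)>0)\dd t=0,\qquad s\ge0.
\]
By (F3) and analytic continuation, the kernel $e^{-qt}\Prob(X(t)>0)$ has Laplace transform $1/(\Phi_{q+\lambda}\psi'(\Phi_{q+\lambda}))$, which has no zero in $\re\lambda\ge0$. By (N) and right-continuity, $\bar F(s)=ce^{-rs}$ for all $s\ge0$. Finally, $c=\bar F(0)=1$.

(ii) Under $\Prob_{s,0}$, the inequality $X(T(i))>\delta t_0$ implies $T(i)>t_0$. Kendall's identity thus gives $\eta(\delta t_0)=0$, and Theorem \ref{thm:approx} proves optimality.

For an example, take a Poisson process of rate $1/h$ with an extra point at $0$. Keep a point only if there is no other point in the preceding interval of length $h$. The retained points form a renewal sequence, known as a type II counter \cite[Section XI.7]{Feller}. Its spacings exceed $h$, so they are not exponential. Given the past, retained points more than $h$ ahead have mean density $1/(eh)$. Hence $m=eh$ and we may take $t_0=h$. This sequence is a fixed one multiplied by $h$, so Remark \ref{rem:sep} gives $\delta h\le\underline b-a_0$ for all small $h$.
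\end{proof}

\section{Equally spaced control times}\label{sec:det}

In this section $\sigma>0$, $f\in C^1(\R)$ and $T(i)=ih$. Limits are taken as $h\downarrow0$, and constants do not depend on $h$. Let $\xi$ be the first strict ascending ladder height of a standard Gaussian random walk, and put $\theta_k=\Phi_{q+2\pi\ii k/h}$ for $k\in\mathbb Z$. The following lemma is proved in Appendix \ref{app:limit}.

\begin{lemma}\label{lem:limit}
\begin{itemize}
\item[(i)] $\Lambda(a_0,\cdot)$ has a unique zero $b_0>a_0$, and $\lambda_0\coloneqq\partial_b^2\Lambda(a_0,b_0)>0$.
\item[(ii)] $\theta_k\sim(1+\ii)\sigma^{-1}\sqrt{2\pi k/h}$, uniformly in $k\ge1$.
\item[(iii)] The images of $H_\pm$ under $y\mapsto\pm y/(\sigma\sqrt h)$ converge weakly to the law of $\xi$. Moreover, $J\sim\sigma\sqrt{h/2}$ and $\Delta\to0$ in probability.
\item[(iv)] For $n=0,1,2$, $\partial_b^n\Gamma\to\partial_b^n\Lambda$ uniformly near $(a_0,b_0)$, and $|\partial_b^n\Gamma(a,b)|\le K(1+e^{\Phi b})$ for $a\in[\underline a,a_0]$, $b\in\R$ and small $h$.
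\end{itemize}
\end{lemma}

We define
\[
\Theta=\frac{\sigma^3\lambda_0\big(1-\E[e^{-(1+\ii)\sqrt{2\pi}\,\xi}]\big)}{2\sqrt2\,\pi\ii\,|g(a_0)|},\qquad
\eps_h=\sqrt h\,e^{-(\hat b-\hat a)\re\theta_1},
\]
and
\[
w_h(s)=\sqrt h\,\re\Big[\Theta\exp\Big(-\frac{2\pi\ii s}{h}-\theta_1(\hat b-\hat a)\Big)\Big].
\]
Since $\xi>0$, we have $\Theta\ne0$. Thus $w_h$ is a sinusoid with period $h$ and amplitude $|\Theta|\eps_h$.

\begin{lemma}\label{lem:wave}
We have $(\hat a,\hat b)\to(a_0,b_0)$, and $\omega$, $\rho^*$, $|b^*-\hat b|$ and $|\Psi(\hat b)|$ are all $O(\eps_h)$. Uniformly in $s\in[0,h)$ and $x\in[a_-,a_+]$,
\begin{equation}\label{eq:Nwave}
N(s,x)=e^{\Phi x}\bar G+|g(a_0)|w_h(s)+o(\eps_h).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: a rough bound.} By Remark \ref{rem:sep}, $b^*-a_+\ge c$. Let $x\le a_+$ and $P(\theta)=\int_0^\infty e^{-\theta y}p_+(b^*+y)\dd y$. We have $N(s,x)=\sum_{i\ge1}\zeta(ih-s)$, where $\zeta$ is the continuous, exponentially decaying function in \eqref{eq:zeta}. Its Laplace transform \eqref{eq:zetahat} gives the Fourier coefficients of $N(\cdot,x)$, so
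\begin{equation}\label{eq:Fourier}
N(s,x)=\frac1h\sum_{k\in\mathbb Z}e^{-2\pi\ii ks/h}e^{-\theta_k(b^*-x)}P(\theta_k).
\end{equation}
The term $k=0$ is $e^{\Phi x}\bar G$, which is bounded by \eqref{eq:mean}. Since $|P(\theta_k)|\le P(\Phi)$, the $k$th term has modulus at most $Ke^{-(b^*-x)(\re\theta_k-\Phi)}$. By Lemma \ref{lem:limit}(ii), the series converges uniformly and $\omega=O(e^{-c/\sqrt h})$. By \eqref{eq:osc}, $\rho^*=O(e^{-c/\sqrt h})$.

\emph{Step 2: convergence of the barriers.} For $a<a_0$ we have $\Lambda(a,b_0)<0$. If $a$ is near $a_0$, then $\Gamma(a,b_0)<0$ for small $h$, and so $a\le\hat a\le a_+\le a_0$. Hence $\hat a$ and $a_\pm$ tend to $a_0$. As $a\uparrow a_0$, the infimum of $\Lambda(a,\cdot)$ tends to $0$, while its infimum outside a given neighborhood of $b_0$ has a positive limit. Since $\Delta\to0$ in probability, $\Gamma(\hat a,\hat b)=0$ and $\Gamma(a_-,b^*)\le0$, both $\hat b$ and $b^*$ tend to $b_0$.

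\emph{Step 3: the first Fourier coefficient.} Put $\hat\Psi=(\partial_b-\Phi)\Gamma(\hat a,\cdot)$. We have
\[
(\partial_b-\Phi)\Lambda(a,b)=-\Phi C+\int_a^{a\vee b}g(y)(W'-\Phi W)(b-y)\dd y,
\]
and $0\le W'-\Phi W\le2/\sigma^2$ by (F4). Lemma \ref{lem:sandwich} therefore gives $\sup_\R|\Psi-\hat\Psi|\le K\rho^*$. Now $\hat\Psi(\hat b)=0=\Psi(b^*)$, and $\hat\Psi'(b)\to\lambda_0$ as $h\downarrow0$ and $b\to b_0$ jointly. It follows that
\[
|b^*-\hat b|+|\Psi(\hat b)|\le K\rho^*.
\]
It also follows that $h^{-1/2}\Psi(b^*+y\sqrt h)\to\lambda_0y$ for $y\ge0$, with the bound $K(1+y)e^{\Phi y\sqrt h}$. By dominated convergence,
\[
\int_0^\infty e^{-\theta_1y}\Psi(b^*+y)\dd y\sim\frac{\lambda_0}{\theta_1^2}\sim\frac{\lambda_0\sigma^2h}{4\pi\ii}.
\]
By \eqref{eq:sign}, $p_+=J(1-H_-)(\Psi1_{[b^*,\infty)})$. Taking transforms and using Lemma \ref{lem:limit}(ii)--(iii),
\[
\frac{P(\theta_1)}h=\frac Jh\Big(1-\int e^{\theta_1z}H_-(\mathrm dz)\Big)\int_0^\infty e^{-\theta_1y}\Psi(b^*+y)\dd y\sim\tfrac12|g(a_0)|\,\Theta\sqrt h.
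\]
For $x\in[a_-,a_+]$ we have $b^*-x=\hat b-\hat a+O(\rho^*)$, and $|\theta_1|\rho^*\to0$. So the terms $k=\pm1$ of \eqref{eq:Fourier} sum to $|g(a_0)|w_h(s)+o(\eps_h)$. By Step 1 and Lemma \ref{lem:limit}(ii), the terms with $|k|\ge2$ sum to $o(\eps_h)$. This proves \eqref{eq:Nwave}. Hence $\omega=O(\eps_h)$, and the other bounds follow from \eqref{eq:osc}.
\end{proof}

We write $\langle\chi\rangle=h^{-1}\int_0^h\chi(s)\dd s$ for the average over one period. In the next theorem, $v$ is the value function for the same spacing $h$.

\begin{theorem}\label{thm:det}
Let $\sigma>0$, $f\in C^1(\R)$ and $T(i)=ih$. As $h\downarrow0$, we have $\log\eps_h\sim-(b_0-a_0)\sigma^{-1}\sqrt{2\pi/h}$, and the following hold.
\begin{itemize}
\item[(i)] The optimal barriers satisfy
\[
\sup_s|a^*(s)-\hat a|+|b^*-\hat b|=O(\eps_h),\qquad \big\langle|a^*-\langle a^*\rangle-w_h|\big\rangle=o(\eps_h).
\]
\item[(ii)] For each $x\in\R$ there are $0<c<K<\infty$ such that, for all small $h$,
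\[
c\,\eps_h^2\le\inf_{a<b}v_{a,b}(x)-v(x)\le v_{\hat a,\hat b}(x)-v(x)\le K\eps_h^2,
\]
where the infimum is over all constant barriers.
\end{itemize}
\end{theorem}

\begin{proof}
The asymptotics of $\eps_h$ and the first bound in (i) follow from Lemmas \ref{lem:sandwich}, \ref{lem:limit} and \ref{lem:wave}.

\emph{Shape of the barrier.} By \eqref{eq:mean}, there is $a'\in[a_-,a_+]$ with $G(a')=\bar G$. For $z,z'=a'+O(\eps_h)$, continuity of $g$ gives
\begin{equation}\label{eq:lin}
e^{\Phi z}(G(z')-\bar G)=|g(a_0)|(z'-a')+o(\eps_h).
\end{equation}
For $\rho\le|\Theta|\eps_h$, Lemma \ref{lem:factor} gives $\vartheta_\rho([h^2,\infty))=O(\eps_h/h)=o(1)$. Hence \eqref{eq:Nwave} also holds for $N_\rho$. Substituting in \eqref{eq:lower}, we get
\begin{equation}\label{eq:key}
u(s,z)\ge W_\Phi(\rho)|g(a_0)|\big(z-\rho-a'-w_h(s)-o(\eps_h)\big),
\end{equation}
uniformly in $s$, $z\in[a_-,a_+]$ and $0<\rho\le|\Theta|\eps_h$. Take $z=a^*(s)$, divide by $W_\Phi(\rho)$ and let $\rho\downarrow0$. This gives
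\begin{equation}\label{eq:onesided}
a^*(s)\le a'+w_h(s)+o(\eps_h)\quad\text{uniformly in }s.
\end{equation}
Put $d(s)=\int_{a_-}^{a^*(s)}(|g(y)|-\ell(s,y))\dd y\ge0$. The inner integral in \eqref{eq:mean} equals $G(a^*(s))-e^{-\Phi a'}d(s)+o(\eps_h)$. By \eqref{eq:lin}, $|g(a_0)|\langle a^*-a'\rangle=\langle d\rangle+o(\eps_h)$. Since $\langle w_h\rangle=0$, comparison with \eqref{eq:onesided} gives
\begin{equation}\label{eq:L1}
\langle d\rangle=o(\eps_h),\qquad\langle|a^*-a'-w_h|\rangle=o(\eps_h).
\end{equation}
This proves (i).

\emph{Upper bound.} Let $Y,R,L$ correspond to $\pi_{\hat a,\hat b}$, and let $\mathcal L$ be the generator of $X$. Fix $\chi\in C^2$ with $\chi'=-1$ on $(-\infty,a_0]$ and $\chi=0$ on $[(a_0+b_0)/2,\infty)$. For small $h$, It\^o's formula gives
\[
\E_x\int_{[0,\infty)}e^{-qt}\dd R(t)=\chi(x)+\E_x\int_0^\infty e^{-qt}(\mathcal L-q)\chi(Y(t))\dd t\le K.
\]
The same bound holds for $L$, because $L\le X+R-\hat a$. By \eqref{eq:E1}, \eqref{eq:osc} and (F4), $\cE_1\le K\omega W_\Phi(\rho^*)\le K\eps_h^2$.

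Next choose a convex $\chi\in C^2$ with $\chi''\ge1$ on $[\hat a,a_+]$, $|\chi'|\le K\eps_h$, and $\chi=0$ on $[a_++\eps_h,\infty)$. By convexity, $(\mathcal L-q)\chi\ge\frac{\sigma^2}2\chi''-K\eps_h$ on $[\hat a,\infty)$. It\^o's formula and the bound on $R$ give
\[
\E_x\int_0^\infty e^{-qt}1_{\{Y(t)\le a_+\}}\dd t\le K\eps_h.
\]
The inner integral in $\cE_2$ is at most $K\rho^*1_{\{Y(t)\le a_+\}}$. Hence $\cE_2\le K\eps_h^2$.

The $i$th bracket in $\cE_3$ vanishes unless $Y(ih-)>\hat b\wedge b^*$, and it is at most $|\hat b-b^*|(p_++p_-)(\hat b)$. By \eqref{eq:sign}, $p_+(\hat b)\le J|\Psi(\hat b)|$. If $\hat b<b^*$, then Lemma \ref{lem:limit}(iii) and $\eps_h=o(\sqrt h)$ give
\[
J|\Psi(\hat b)|=(1-H_+)p_-(\hat b)\ge\big(1-H_+((0,b^*-\hat b])\big)p_-(\hat b)\ge\tfrac12p_-(\hat b).
\]
So each bracket is at most $K\sqrt h\,\eps_h^2$. On $\{Y(ih-)>\hat b\wedge b^*\}$, the jump of $L$ at time $(i+1)h$ is at least $(X((i+1)h)-X(ih)-K\eps_h)^+$, whose conditional mean is at least $c\sqrt h$. The bound on $L$ then yields
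\[
\sum_{i\ge1}e^{-qih}\Prob_x\big(Y(ih-)>\hat b\wedge b^*\big)\le K/\sqrt h.
\]
Hence $\cE_3\le K\eps_h^2$, and Theorem \ref{thm:ver} gives the upper bound.

\emph{Lower bound.} Let $\Upsilon(t)$ be the rate of jumps of $(\tau_y^+)$ that exceed $t$, including killing. It is non-increasing. It is positive by (F5), since $X$ can stay below its running maximum for any length of time. The subordinator has no drift, so $\Upsilon$ has Laplace transform $\Phi_\lambda/\lambda$. Put $\alpha=|\Theta|\eps_h/8$. Each of the sets $\{w_h\ge4\alpha\}$ and $\{w_h\le-4\alpha\}$ occupies a third of every period. Fix any constants $a<b$. The constants below do not depend on them.

Suppose first that $a\le a'$. By \eqref{eq:compare}, $Y$ is at most the process $X$ reflected from below at $a'$. After $\tau^-_{a'}$, the height of this process above $a'$ evolves like $X-\underline X$ under $\Prob$. At each fixed time, $X-\underline X$ has the law of the running supremum. Thus, for $t\in[1,2]$,
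\[
\Prob_x(Y(t)\le a'+\alpha)\ge\Prob_x(\tau^-_{a'}\le1)\,\Prob(\tau^+_\alpha>2)\ge c\big(1-e^{-\alpha\Upsilon(2)}\big)\ge c\,\eps_h.
\]
Moreover,
\[
\int_{a'+\alpha}^\infty\ell(s,z)\dd z\ge|g(a_0)|\big(a^*(s)-a'-\alpha\big)^+-d(s).
\]
By \eqref{eq:L1}, the right side has average at least $|g(a_0)|\alpha-o(\eps_h)$. Integrating over the full periods contained in $[1,2]$ gives $\cE_2\ge c\,\eps_h^2$.

Suppose now that $a>a'$. By \eqref{eq:key} with $z=a'$ and $\rho=\alpha$,
\[
u(s,a)\ge u(s,a')\ge c\,\eps_h^2\qquad\text{whenever }w_h(s)\le-4\alpha.
\]
By (F4), applied with each discount rate, and uniqueness of Laplace transforms,
\[
\int_0^\infty\Prob_z\big(\tau_0^-\in\mathrm dt,\ X(\tau_0^-)=0\big)\dd z=\frac{\sigma^2}2\Upsilon(t)\dd t.
\]
This is the mean measure of the continuous part of $-\underline X$. Similarly,
\[
\int_{a\vee x}^\infty\Prob_z\big(\tau_a^-\in\mathrm dt,\ X(\tau_a^-)=a\big)\dd z
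\]
is the $\Prob_x$-mean measure of the continuous part of $-\underline X$ after $\tau_a^-$. By the strong Markov property, its density on $[1,2]$ is at least $\Prob_x(\tau_a^-\le1)\sigma^2\Upsilon(2)/2\ge c$. The first inequality in \eqref{eq:E1} now gives $\cE_1\ge c\,\eps_h^2$. In both cases Theorem \ref{thm:ver} completes the proof.
\end{proof}

\begin{remark}
One might expect the replenishment level to rise steadily as the next selling date approaches. Under the hypotheses of Theorem \ref{thm:det}, this is false for all small $h$. A full period of a unit sinusoid stays a positive $L^1$ distance from the monotone functions, whatever its phase. By part (i), $a^*$ is therefore not monotone on $[0,h)$.
\end{remark}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:ell}}\label{app:ell}

We use the general theory of optimal stopping \cite{EK}. The bound on the compensator below is a probabilistic form of the Lewy--Stampacchia inequality. The reward process of \eqref{eq:K} and its Snell envelope are
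\begin{align*}
\Xi(t)&=\int_0^{t\wedge T}e^{-qt'}g(X(t'))\dd t'+e^{-qT}\phi(X(T))1_{\{t\ge T\}},\\
Z(t)&=\Xi(t)+e^{-qt}u(S(t),X(t))1_{\{t<T\}}.
\end{align*}
By Lemma \ref{lem:u}, both are right-continuous and have integrable suprema. Let $A$ be the predictable non-decreasing process, starting at $0$, for which $Z+A$ is a martingale.

Put $\bar A(t)=\int_0^{t\wedge T}e^{-qt'}g^-(X(t'))\dd t'$. Then $\Xi+\bar A$ is non-decreasing. For $t_1<t_2$ and $\tau\ge t_1$, this gives $\Xi(\tau)\le\Xi(\tau\vee t_2)+\bar A(t_2)-\bar A(t_1)$. Hence $Z+\bar A$ is a submartingale. It follows that $\mathrm dA(t)=e^{-qt}l(t)\dd t$ for a process $l$ with $0\le l(t)\le g^-(X(t))1_{\{t<T\}}$.

Since $\Xi$ has no negative jumps, $Z$ is a martingale from each rational time until the next time at which $Z=\Xi$. By right-continuity, $l=0$ a.e.\ on $\{X>a^*(S)\}$. If $X<a_-$ at a rational time before $T$, then $u(S,X)$ and $\phi(X)$ vanish until the next passage above $a_-$. On that interval the martingale $Z+A$ is continuous and of finite variation, hence constant. So $l=g^-(X)$ a.e.\ on $\{X<a_-,\ t<T\}$. The time spent at $a_-$ is zero by (F3).

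Define $\ell(s,x)=\limsup_nn\,\E_{s,x}[Z(0)-Z(1/n)]$, which is Borel. By the Markov property, on $\{t<T\}$, $e^{-qt}\ell(S(t),X(t))$ is the upper limit of the conditional expectations at time $t$ of $n(A(t+1/n)-A(t))$. Lebesgue differentiation and conditional dominated convergence show that $\ell(S(t),X(t))=l(t)$ a.s.\ on $\{t<T\}$, for a.e.\ $t$. This remains true after truncating $\ell$ to satisfy the stated bounds everywhere.

Since $\phi=u(0,\cdot)-p_+$, the process in the lemma, stopped at $T$, is $Z+A$. The strong Markov property at $T(1),T(2),\dots$ extends the martingale property to all times. For some $n$, the process is dominated by
\[
K\Big(1+\sum_{i\ge1}e^{-qT(i)/2}\Big)\sup_{t\ge0}e^{-qt/2}(1+|X(t)|^n).
\]
This is integrable by independence and Assumption \ref{asm:X}. \qed

\subsection{Proof of Lemma \ref{lem:factor}}\label{app:factor}

Fix $x<b^*$. We have $N(s,x)=\E_{s,0}\sum_{i\ge1}\zeta(T(i))$, where $\zeta=0$ on $(-\infty,0]$ and
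\begin{equation}\label{eq:zeta}
\zeta(t)=t^{-1}e^{-qt}\,\E\big[X(t)p_+(x+X(t))\big],\qquad t>0.
\end{equation}
This function is continuous on $(0,\infty)$ and decays exponentially. With $\eps=b^*-x$, the strong Markov property and Doob's inequality bound the expectation, for small $t$, by
\[
K\Prob(\tau_\eps^+\le t)\le K\Prob(\tau^+_{\eps/2}\le t)^2=O(t^2).
\]
Thus $\zeta$ is continuous on $\R$. Kendall's identity gives
\begin{equation}\label{eq:zetahat}
\int_0^\infty e^{-\lambda t}\zeta(t)\dd t=\int_0^\infty e^{-\Phi_{q+\lambda}y}p_+(x+y)\dd y,\qquad\re\lambda\ge0.
\end{equation}

By (F3), the Laplace transforms of the measures
\[
n\,e^{-qt}\,\Prob_\rho\big(\rho<X(t)<\rho+1/n,\ t<\tau_0^-\big)\dd t
\]
converge to $e^{-\Phi_{q+\lambda}\rho}W^{(q+\lambda)}(\rho)$ as $n\to\infty$. By the continuity theorem, this limit is $W_\Phi(\rho)$ times the Laplace transform of a probability measure $\vartheta_\rho$. By (F2), the transform of $\vartheta_\rho$ is at least $e^{-\rho\Phi_{q+\lambda}}$. Taking $\lambda=1/t$ gives $(1-e^{-1})\vartheta_\rho([t,\infty))\le\rho\Phi_{q+1/t}$, which implies the tail bound.

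By (F3) and \eqref{eq:zetahat}, the two sides of
\[
e^{-qt}\,\E_x\big[p_+(X(t));\ t<\tau^-_{x-\rho}\big]=W_\Phi(\rho)\int\zeta(t-t')\vartheta_\rho(\mathrm dt')
\]
have the same Laplace transform. Both are right-continuous, so they agree for every $t$. Evaluate at $t=T(i)$, sum over $i$, and use
\[
\E_{s,0}\sum_{i\ge1}\zeta(T(i)-t')=\E_{s,0}[N(S(t'),x)].
\]
An arrival exactly at $\tau^-_{x-\rho}$ contributes nothing, since $p_+$ vanishes there. \qed

\subsection{Proof of Lemma \ref{lem:limit}}\label{app:limit}

(i) For $0<x<z$, (F3), (F4) and the strong Markov property give
\[
\E_x\big[e^{-q\tau_0^-};\ X(\tau_0^-)=0,\ \tau_0^-<\tau_z^+\big]=\frac{\sigma^2}2W(x)\Big(\frac{W'(x)}{W(x)}-\frac{W'(z)}{W(z)}\Big).
\]
This tends to $1$ as $x\downarrow0$, so by (F5) it is positive for all $x\in(0,z)$. Hence $W'/W$ is strictly decreasing. For $b>a$,
\begin{equation}\label{eq:dLambda}
\begin{aligned}
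\partial_b\Lambda(a,b)&=g(a)W(b-a)+\int_a^bW(b-y)\dd g(y),\\
\partial_b^2\Lambda(a,b)&=g(a)W'(b-a)+\int_a^bW'(b-y)\dd g(y).
\end{aligned}
\end{equation}
Both are continuous on $\{b>a\}$, because $g$ is continuous. Let $b>a_0$ be a critical point of $\Lambda(a_0,\cdot)$. Then $\mathrm dg$ charges $(a_0,b)$, since $g(a_0)<0$, and
\[
\partial_b^2\Lambda(a_0,b)=\int_{a_0}^bW(b-y)\Big(\frac{W'(b-y)}{W(b-y)}-\frac{W'(b-a_0)}{W(b-a_0)}\Big)\dd g(y)>0.
\]
So there is at most one such point. By Proposition \ref{prop:exist}, $\Lambda(a_0,\cdot)$ has a zero, and every zero is a minimum in $(a_0,\infty)$.

(ii) In the half-plane $\re\theta\ge0$, the function $\psi$ is locally bounded and $\psi(\theta)/\theta^2\to\sigma^2/2$ as $|\theta|\to\infty$. Since $\psi(\theta_k)=q+2\pi\ii k/h$, we get $\theta_k^2\sim4\pi\ii k/(\sigma^2h)$ as $k/h\to\infty$. The condition $\re\theta_k>0$ selects the root.

(iii) The law of $X(h)/(\sigma\sqrt h)$ tends to the standard normal law. The limiting walk has a.s.\ finite ladder epochs and a.s.\ never returns exactly to $0$. This gives the weak convergence.

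For $z\le0\le y$, the strong Markov property at $\tau_0^+$ gives
\[
\frac{\Prob_z(X(h)>y)}{\Prob_z(X(h)>0)}\le\sup_{0<t\le h}\frac{\Prob(X(t)>y)}{\Prob(X(t)>0)}\le Ke^{-y/\sqrt h}.
\]
Here we used $\Prob(X(t)>0)\to1/2$, the exponential Markov inequality, and $h\psi(h^{-1/2})\to\sigma^2/2$. Summing over the position of the walk just before its ladder epoch, we obtain $H_+((y,\infty))\le Ke^{-y/\sqrt h}$. This provides uniform integrability, and so
\[
J=\Phi^{-1}\int(e^{\Phi z}-1)H_+(\mathrm dz)\sim\sigma\sqrt h\,\E[\xi].
\]
By \cite[Section XVIII.5]{Feller}, $\E[\xi]=1/\sqrt2$. The same tail bound shows that the density of $\Delta$ is at most $Kh^{-1/2}e^{-y/\sqrt h}$ for small $h$.

(iv) The function $\partial_b\Lambda(a,\cdot)$ is locally Lipschitz on $\R$, and $\Delta$ has a density. By \eqref{eq:dLambda} and (F4), $|\partial_b^n\Lambda(a,b)|\le K(1+e^{\Phi b})$ for $n\le2$, $b\ne a$ and $a\in[\underline a,\bar a]$. Therefore $\partial_b^n\Gamma(a,b)=\E[\partial_b^n\Lambda(a,b+\Delta)]$. Both claims follow from the density bound in (iii) and the continuity of \eqref{eq:dLambda}. \qed

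\end{document}
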